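# Distributed Set Cover Approximation at Two Speeds: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Even, Ghaffari, and Medina [DISC'18] on distributed approximation of minimum *set cover*. Suppose that every element lies in at most $f$ sets, and that the processors know $\varepsilon\in(0,1)$ and an upper bound $\Delta$ on the size of the sets. We compute an $f(1+\varepsilon)$ approximation deterministically, in an anonymous network, in $O(\log\Delta/(\varepsilon\log\log\Delta))$ rounds. This bound does not depend on $f$, and it implies the bound $O(\log(f\Delta)/(\varepsilon\log\log(f\Delta)))$ of the original theorem. With port numbers, every message is a single bit. The algorithm keeps one dual variable per element and grows it at one of two fixed rates. The analysis consists of one charging argument and one counting argument.

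**Keywords and phrases** Distributed Algorithms, Approximation Algorithms, Set Cover, Primal-Dual

## 1 Introduction and Related Work

Even, Ghaffari, and Medina [7] stated that the primal-dual approximation of set cover can be carried out in a distributed network in a number of rounds that is sublogarithmic in the size of the sets. This paper proves their theorem, for all values of its parameters, by a simpler algorithm. We begin with the problem and the model.

### 1.1 Background

**Set Cover.** An instance is a family of sets whose union is a ground set $U$. The task is to find a smallest subfamily with the same union. The *frequency* $f$ is the largest number of sets that share an element, and $\Delta$ bounds the size of every set.

**Distributed Computation Model.** In the CONGEST model [11], processors communicate in synchronous rounds. In each round, a link carries $O(\log n)$ bits in each direction, where $n$ is the number of processors. A network is *anonymous* if its processors have no identifiers. It has *port numbers* if each processor can tell its own links apart.

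**Distributed Formulation of Set Cover.** Each set and each element is a processor, and each set is linked to its elements. At the end, every set must know whether it was chosen.

### 1.2 Our Result

Logarithms are to base 2 unless indicated otherwise. We take $\Delta\ge16$, increasing the bound if necessary.

► **Theorem 1.** *Let $0<\varepsilon<1$, and suppose that the processors know $\varepsilon$ and the bound $\Delta$. There is a deterministic CONGEST algorithm for anonymous networks that, in every set system of frequency $f$, computes an $f(1+\varepsilon)$ approximation of minimum set cover in*
$$O\left(\frac{\log\Delta}{\varepsilon\log\log\Delta}\right)$$
*rounds. With port numbers, its messages are single bits. It can also be run without port numbers, using messages of $O(\log(1/\varepsilon)+\log\log\Delta)$ bits.*

Theorem 1 of [7] allows $O(\log(f\Delta)/(\varepsilon\log\log(f\Delta)))$ rounds and messages of $O(\varepsilon^{-1}\log(f\Delta))$ bits, so it follows from the statement above. The algorithm of [7] sets its parameter according to $f\Delta$. If this product is all that is known, it can serve as our bound on the set sizes, and we obtain their round complexity.

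For constant $\varepsilon$, the dependence on $\Delta$ is optimal already when $f=2$, by the lower bound of Kuhn, Moscibroda, and Wattenhofer [10].

### 1.3 The Main Related Work and Comparison of Techniques

**Sequential and Standard Distributed Primal-Dual.** The $f$-approximation of Bar-Yehuda and Even [3] raises a dual variable for each element, keeps the total in each set at most 1, and selects the sets that become full. A folklore distributed version, described in [7], starts all variables at $1/\Delta$ and repeatedly multiplies those of uncovered elements by $1+\Theta(\varepsilon)$. It takes $O(\varepsilon^{-1}\log\Delta)$ rounds.

**The Algorithm of Even, Ghaffari, and Medina.** The algorithm of [7] gives each element a second variable, a step size. It moves up or down by a factor $K$ according to an effective degree, as in Ghaffari's independent set algorithm [8]. The analysis introduces two types of golden iterations and follows the effective degree through a decomposition of time into intervals.

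One step of that analysis appears to omit a factor of $f$. The proof of [7, Claim 14] shows that a golden iteration of the second type adds at least $\varepsilon/(2K^3)$ to the combined dual load of the sets containing a given element. It concludes that there are at most $2K^3/\varepsilon$ such iterations. Feasibility bounds the combined load by $f$ rather than by 1, so we can deduce only $2fK^3/\varepsilon$ from this step. The difference is immaterial for constant $f$. Our proof uses no statement of [7] and covers every $f$.

**The Algorithms of Ben-Basat, Even, Kawarabayashi, and Schwartzman.** The simplest earlier analysis that we know is in [4], which also handles weights. There, an element multiplies its step size by $K$ unless one of its sets objects, and each set can object only $O(K/\varepsilon)$ times. This gives an $f(1+\varepsilon)$ approximation in $O(\log_K\Delta+fK/\varepsilon)$ rounds. The later version [5] reduces the dependence on $1/\varepsilon$ to a logarithm.

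Both bounds are linear in $f$, because the sets containing an element may object one after another. Hence they do not give the theorem of [7] when, for instance, $f=\log^2\Delta$ and $\varepsilon$ is constant.

**Our Method, in a Nutshell.** An element slows down only when more than a $1/K$ fraction of its sets object. Otherwise it grows $K$ times faster than in the folklore algorithm and overrules the objectors. A set that would overflow joins the cover instead, even if it is far from full. The overruling element pays for this. Its increase is $K$ times too large, but only for a $1/K$ fraction of its sets, so the two factors cancel. It also pays only once, since it is then covered.

This approach needs no separately maintained step sizes, and hence none of the invariants on them used in [4, 5]. Dual feasibility holds by construction, and $f$ drops out of the running time.

The slow rate is the folklore one. Growth by a polylogarithmic factor in lightly loaded neighborhoods comes from [1, 4, 7]. Davies-Peck [6, Algorithm 1] records a form of it for matchings with a single variable per edge. Our count of iterations follows the "raise or stuck" argument of [4]. To our knowledge, the new ingredients are the rule that overrules a small fraction of the sets and the charging argument that pays for it.

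### 1.4 Other related work

Khuller, Vishkin, and Young [9] gave an early parallel primal-dual algorithm for weighted set cover. For weighted vertex cover in graphs, Bar-Yehuda, Censor-Hillel, and Schwartzman [2] obtained a $2+\varepsilon$ approximation in $O(\log\Delta/(\varepsilon\log\log\Delta))$ rounds. Davies-Peck [6] achieves this ratio, for constant $\varepsilon$, in $O(\log n/(\log\log n)^2)$ rounds, using randomization and unbounded messages.

## 2 Problem Definition and Model of Computation

As in [7], we phrase set cover as vertex cover in a hypergraph.

### 2.1 Preliminaries

A hypergraph $H=(V,E)$ has a finite vertex set $V$ and a finite family $E$ of nonempty subsets of $V$, called edges. Repeated edges are allowed. We write $E(v)$ for the family of edges containing $v$, and we assume $|e|\le f$ and $|E(v)|\le\Delta$ for all $e$ and $v$. For a function $g$ on edges and $A\subseteq E$, let $g[A]\triangleq\sum_{e\in A}g(e)$.

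### 2.2 Vertex Cover in Hypergraphs

A set $C\subseteq V$ is a *vertex cover* if it meets every edge. Let $\mathrm{opt}$ be the smallest size of a vertex cover. To encode set cover, take the sets as vertices, and let each element be the edge formed by the sets that contain it.

A function $y:E\to\mathbb R_{\ge0}$ is an *edge packing* if the *load* $y[E(v)]$ of every vertex $v$ is at most 1. If $y$ is an edge packing and $C^*$ is a minimum vertex cover, then
$$y[E]\le\sum_{v\in C^*}y[E(v)]\le\mathrm{opt}.\tag{1}$$

### 2.3 The Network

The processors are the vertices and the edges, and $v$ is linked to $e$ when $v\in e$. Each processor knows whether it is a vertex or an edge, the number of its links, and the values $\varepsilon$ and $\Delta$.

## 3 Algorithm Description

Let $\delta\triangleq\varepsilon/3$, and let $K\ge2$ be an integer that will be chosen in Section 6. The algorithm maintains a set $C$ of vertices and a value $y(e)$ for each edge. We write $E'$ for the family of edges not yet covered by $C$, and $E'(v)\triangleq E(v)\cap E'$.

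► **Definition 2.** A vertex $v$ is *heavy* if $y[E'(v)]\ge1/K$, and *light* otherwise. An edge $e\in E'$ is *slow* if more than $|e|/K$ of its vertices are heavy, and *fast* otherwise.

Within an iteration, these terms refer to the state at its start.

### 3.1 The Algorithm

---

**Input:** A hypergraph $H=(V,E)$ and $0<\varepsilon<1$.

**Output:** A vertex cover $C$.

**Initialization:** $C\leftarrow\emptyset$, $E'\leftarrow E$, and $y(e)\leftarrow1/\Delta$ for all $e\in E$.

**Iteration** (repeated while $E'\ne\emptyset$):

1. Every vertex determines whether it is heavy.
2. Every edge $e\in E'$ makes a *bid*
$$x(e)\triangleq\begin{cases}\delta\cdot y(e)&\text{if $e$ is slow,}\\ \delta K\cdot y(e)&\text{if $e$ is fast.}\end{cases}$$
3. Every vertex $v\notin C$ with $y[E(v)]+x[E'(v)]>1$ joins $C$.
4. The edges that meet $C$ leave $E'$, and their bids are discarded. Every edge still in $E'$ sets $y(e)\leftarrow y(e)+x(e)$.

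---

## 4 Analysis

We first bound the size of $C$, and then the number of iterations.

### 4.1 Approximation Ratio

► **Claim 3.** *At all times, $y$ is an edge packing.*

**Proof.** Initially every load is at most $\Delta\cdot(1/\Delta)=1$. If $v\in C$ after Step 3, then Step 4 does not change its load. Otherwise, its load after Step 4 is at most $y[E(v)]+x[E'(v)]\le1$. ◀

► **Claim 4.** *On termination, $|C|\le f(1+\varepsilon)\cdot\mathrm{opt}$.*

**Proof.** Fix $v\in C$, and consider Step 3 of the iteration in which $v$ joins. All edges of $v$ are covered after this step, so their $y$-values are already final. If $v$ is heavy, let $R(v)$ be the family of fast edges in $E'(v)$. If $v$ is light, let $R(v)\triangleq\emptyset$.

The bids of the edges in $E'(v)\setminus R(v)$ sum to at most $\delta$. Indeed, if $v$ is light, they sum to at most $\delta K\cdot y[E'(v)]<\delta$. If $v$ is heavy, these edges are slow, so their bids sum to at most $\delta\cdot y[E(v)]\le\delta$ by Claim 3. The condition in Step 3 therefore gives
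$$1-\delta<y[E(v)]+\delta K\cdot y[R(v)].\tag{2}$$

An edge $e$ can belong to $R(v)$ only if, in the one iteration in which $e$ becomes covered, $e$ is fast and $v$ is one of its heavy vertices. So $e$ belongs to $R(v)$ for at most $|e|/K$ vertices $v$. Summing (2) over $v\in C$ and using (1), we get
$$(1-\delta)\,|C|\le\sum_{e\in E}y(e)\left(|e|+\delta K\cdot\frac{|e|}{K}\right)\le(1+\delta)\,f\cdot\mathrm{opt}.$$
Finally, $(1+\delta)/(1-\delta)\le1+3\delta=1+\varepsilon$, since $\delta\le1/3$. ◀

### 4.2 Bounding the Number of Rounds

► **Theorem 5.** *The algorithm terminates within $T^*\triangleq1+\lfloor(\log_K\Delta+2K^2)/\delta\rfloor$ iterations.*

The proof rests on the following count.

► **Claim 6.** *Every vertex is heavy in at most $2K/\delta$ iterations.*

**Proof.** Regard the initialization as iteration 0, which raises $y$ from zero. An edge that is uncovered at the start of iteration $t\ge1$ gained at least a fraction $\delta/(1+\delta)\ge\delta/2$ of its current value in iteration $t-1$. So if $v$ is heavy in iteration $t$, its load grew by at least $\delta/(2K)$ in iteration $t-1$. The load never decreases, and it never exceeds 1 by Claim 3. ◀

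**Proof of Theorem 5.** Suppose that $e$ is still uncovered after $T$ iterations, and that it was slow in $s$ of them. Each slow iteration has more than $|e|/K$ heavy vertices in $e$. By Claim 6,
$$s\cdot\frac{|e|}{K}\le|e|\cdot\frac{2K}{\delta},\qquad\text{that is,}\qquad s\le\frac{2K^2}{\delta}.$$
Each of the other $T-s$ iterations multiplied $y(e)$ by $1+\delta K$, which is at least $K^\delta$ by Bernoulli's inequality. Since $y(e)$ starts at $1/\Delta$ and is at most 1 by Claim 3, we have $T-s\le(\log_K\Delta)/\delta$. Adding the two bounds gives $T<T^*$. ◀

## 5 Distributed Implementation

**Rounds.** An iteration takes four rounds, one for each step:

1. Each vertex announces whether it is heavy.
2. Each uncovered edge announces whether it is slow.
3. Each vertex announces whether it is in $C$.
4. Each edge announces whether it is covered.

An edge only has to count the positive announcements it receives. All processors halt after $T^*$ iterations. Iterations performed after $E'$ becomes empty change nothing.

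**Bound on Message Length.** With port numbers, each vertex keeps a copy of $y(e)$ for every incident link. The bits of rounds 2 and 4 determine the bid of $e$ and whether it was applied. Hence single-bit messages suffice.

Without port numbers, a vertex receives only the multiset of its neighbors' messages. In that case every edge, covered or not, includes in rounds 2 and 4 its current status and the numbers $a,b\le T^*$ of its applied slow and fast bids. These determine
$$y(e)=(1+\delta)^a(1+\delta K)^b/\Delta.$$
The sums in Steps 1 and 3 can then be computed from the multiset. In the first iteration, Step 1 needs only the degree of the vertex. Messages have $O(\log T^*)$ bits.

Neither implementation uses identifiers.

## 6 Proof of the Main Result

**Proof of Theorem 1.** Let $K\triangleq\lceil(\log\Delta)^{1/3}\rceil$, which is at least 2. Then $\log_K\Delta\le3\log\Delta/\log\log\Delta$ and $K^2\le4(\log\Delta)^{2/3}$. Consequently,
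$$T^*=O\left(\frac{\log\Delta}{\varepsilon\log\log\Delta}\right).$$
By Theorem 5, the set $C$ is a vertex cover after $4T^*$ rounds. By Claim 4, its size is at most $f(1+\varepsilon)\cdot\mathrm{opt}$. The message lengths follow from Section 5, because $\log T^*=O(\log(1/\varepsilon)+\log\log\Delta)$. ◀

## 7 Discussion

Earlier algorithms [4, 5, 7] admit a vertex to the cover only when its own dual constraint is nearly tight. Claim 4 asks for less: a vertex may join with a large slack, provided that its edges can pay for that slack. This freedom lets an edge ignore a few heavy vertices, which is why $|e|$ cancels in the proof of Theorem 5.

The same proof handles positive vertex weights $w$. Start from $y(e)=\min_{v\in e}w(v)/\Delta$, call $v$ heavy if $y[E'(v)]\ge w(v)/K$, and replace the threshold 1 by $w(v)$ in Step 3 and in the definition of an edge packing. The analysis changes in three places:

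- Inequality (1) holds for the weighted optimum, and the left side of (2) becomes $(1-\delta)w(v)$.
- In Claim 6, the growth of the load and its upper limit are both multiplied by $w(v)$.
- In Theorem 5, $y(e)$ can still grow by a factor of at most $\Delta$, since $y(e)\le\min_{v\in e}w(v)$.

Thus the ratio and the round bound of Theorem 1 also hold for weighted set cover, provided that a message can also carry a weight. Two initial rounds are used to distribute the starting values.
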